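# A SHORT PROOF OF APPROXIMATE SUBMODULARITY FOR PRE-INDEXING CORPUS ATTACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pre-indexing attack edits a few graphs in a retrieval corpus so as to maximize a pairwise ranking loss. The main theorem behind the QUPAC attack (Anonymous, 2026) says that the best achievable loss is a monotone, approximately submodular function of the set of edited graphs. We derive both properties, with the same hypotheses and constant, from one identity. Writing the loss as a maximum over sets of ranking comparisons and exchanging two maxima exhibits the objective as a maximum of modular functions. The theorem then follows by comparing their weights. We also show that the constant is optimal.

## 1 INTRODUCTION

A neural subgraph retriever orders a corpus by a learned distance from the query graph. An adversary who can edit the corpus before it is indexed may spoil this order by flipping one node pair in each of a few graphs. Anonymous (2026), henceforth the QUPAC paper, values a set $S$ of graphs by the largest ranking loss $F(S)$ obtainable by editing them. Its Theorem 1 shows that $F$ is monotone and approximately submodular, which justifies choosing $S$ greedily.

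The obstacle to analyzing $F$ is that edits interact: adding a graph to $S$ can change the best edit of every other graph. The original proof, which is the only one we know, works around this in four steps (Appendix E.3, Eqs. (18)–(32) there). **(1)** It proves monotonicity by decomposing a marginal gain and examining both relevance labels. **(2)** It bounds differences of hinge losses from above and below, with the edits held fixed. **(3)** It transfers the lower bound to $F$ by extending an optimal attack. **(4)** It transfers the upper bound by restricting another optimal attack.

**Our goal** We want a formula for $F$ in which the edits no longer interact, so that the theorem can be read off directly.

### 1.1 PRESENT WORK

**Decoupling the edits** Edits interact only by deciding which hinge terms are switched on. Once that set of terms is fixed, the loss is additive over graphs, and each graph has its own best edit regardless of $S$. We therefore maximize over the edits first and over the set of terms last.

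**One argument for both properties** The resulting identity replaces all four steps above. We estimate no difference of hinges and compare no optimal attacks, and monotonicity needs no separate argument. The complete proof, in Appendix C.1, invokes no outside result. The max-over-subsets form of the ranking loss is borrowed from Joachims (2006), and our contribution is to use it to decouple the attack.

**By-products** The same proof shows that a single sort attains an approximation guarantee (Section 3.3). Examples show that the constant cannot be improved (Section 4).

## 2 PRELIMINARIES

**Notation** Finite sets $C$ and $Q$ index the corpus graphs $G_c$ and the workload queries $G_q$. The label $y_{qc}$ is $+1$ if $G_q$ is a subgraph of $G_c$, and $-1$ otherwise. The relevance distance $d_\theta(G_q,G)$ may be any real function of its two graph arguments. The margin is $\gamma$, and $[t]_+=\max\{0,t\}$.

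**Set functions and their properties** For $c\notin S$, put $\Delta_F(c\mid S)=F(S\cup\{c\})-F(S)$. The function $F$ is *monotone* when all these gains are nonnegative. It is *$\alpha$-submodular* when $\Delta_F(c\mid S)\ge\alpha\,\Delta_F(c\mid T)$ for all $S\subseteq T\subseteq C\setminus\{c\}$. A *modular* function has the form $S\mapsto b+\sum_{c\in S}w_c$.

**Perturbations** An edit $\delta_c$ either flips one node pair of $G_c$ or is the empty edit $\perp$. The edited graph is $G_c\oplus\delta_c$. Let $\Gamma_c$ be the finite set of edits that preserve $y_{qc}$ for all $q\in Q$, so that $\perp\in\Gamma_c$. The *attack score* of an edit is

$$A_q(c,\delta_c)=y_{qc}\big(d_\theta(G_q,G_c\oplus\delta_c)-d_\theta(G_q,G_c)\big).\tag{1}$$

## 3 PROPOSED APPROACH

### 3.1 ADVERSARIAL OPTIMIZATION TASK

**Comparisons** A *comparison* is a triple $p=(q,i,j)$ with $y_{qi}=+1$ and $y_{qj}=-1$. Its value on the clean corpus is

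$$m_p=\gamma+d_\theta(G_q,G_i)-d_\theta(G_q,G_j).$$

Let $U$ be the set of all comparisons, and call those in $U_0=\{p\in U:m_p\ge0\}$ *active*. For $P\subseteq U$, let $n_{qc}(P)$ count the comparisons in $P$ that have query $q$ and involve graph $c$.

**Objective** An attack on $S\subseteq C$ is a choice $\delta\in\prod_{c\in S}\Gamma_c$, with the convention $\delta_c=\perp$ for $c\notin S$. Write $\overline m_p$ for the value of $p$ on the edited corpus. The loss and the objective of the QUPAC paper, with the fixed workload $Q$ suppressed, are

$$\mathcal L(S,\delta)=\sum_{p\in U}[\overline m_p]_+,\qquad F(S)=\max_{\delta}\mathcal L(S,\delta).\tag{2}$$

### 3.2 CHARACTERIZATION OF ADVERSARIAL OBJECTIVE

The following is Theorem 1 of the QUPAC paper (proven in Appendix C.1).

**Theorem 1** (Monotonicity and approximate submodularity)**.** *Suppose that $A_q(c,\delta_c)\ge0$ for all $q\in Q$, $c\in C$ and $\delta_c\in\Gamma_c$.*

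**(1)** *$F$ is monotone.*

**(2)** *If $\beta_0\in(0,1]$ satisfies $n_{qc}(U_0)\ge\beta_0\,n_{qc}(U)$ for all $q$ and $c$, then $F$ is $\beta_0$-submodular.*

**Agreement with the original hypotheses** The condition in (2) says that, for each query, at least a $\beta_0$ fraction of the positive–negative pairs containing $G_c$ are active. The QUPAC paper imposes it on the modified corpora (its Eq. (24)). We need it only on the clean corpus, which is the case $S=\emptyset$.

**High level overview** Give graph $c$ the weight

$$w_c(P)=\max_{\delta_c\in\Gamma_c}\sum_{q\in Q}n_{qc}(P)\,A_q(c,\delta_c).\tag{3}$$

This is the most that editing $c$ can add to the total value of the comparisons in $P$. We show that $F$ is the maximum, over $U_0\subseteq P\subseteq U$, of modular functions with weights $w_c(P)$. The weights of a given graph are nonnegative and agree to within a factor $\beta_0$, so the same holds for its marginal gains.

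### 3.3 SELECTION BY A SINGLE SORT

The modular function indexed by $U_0$ already gives an approximate solution (proven in Appendix C.2).

**Corollary 2.** *Assume the hypotheses of Theorem 1(2), and fix a budget $B\le|C|$. Let $\widehat S$ consist of $B$ graphs with the largest weights $w_c(U_0)$, and let $\widehat\delta_c$ attain $w_c(U_0)$ in Eq. (3). Then, for every $S$ with $|S|\le B$,*

$$\mathcal L(\widehat S,\widehat\delta)-F(\emptyset)\ \ge\ \beta_0\big(F(S)-F(\emptyset)\big).$$

The factor $\beta_0$ exceeds the factor $1-e^{-\beta_0}$ that the QUPAC paper's analysis gives for greedy selection. Moreover, the rule never evaluates $F$.

## 4 EXAMPLES

**Setup** Theorem 1 allows an arbitrary $d_\theta$, so we specify instances by their labels, distances and scores. All nonempty edits of a graph receive the same scores. Adding a common constant to all distances makes them nonnegative without changing $F$.

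**The constant is optimal** Fix $1\le k<n$ and take one query with $n$ positive and $n$ negative graphs. Place $k$ positives at distance $1$ and the rest at distance $0$. Place $k$ negatives at distance $\gamma$ and the rest at distance $\gamma+1$. Every graph then lies in at least $k$ active comparisons out of $n$, so $\beta_0=k/n$ is valid.

Give every graph an edit of score $1$. It is then optimal to edit every selected graph. Let $c$ be a positive at distance $0$. Its comparisons have value $0$ ($k$ times) or $-1$, so $\Delta_F(c\mid\emptyset)=k$. Editing the set $T$ of all negatives raises these values to $1$ and $0$, so $\Delta_F(c\mid T)=n$. The ratio is exactly $\beta_0$.

**The fraction must be counted per query** Take two queries, with graph $1$ positive and graph $2$ negative for both. For the first query, let the comparison value and both scores be $0$. For the second, let the value be $-1$ and both scores be $1$. Half of all comparisons are active, yet $F(\emptyset)=F(\{1\})=F(\{2\})=0$ and $F(\{1,2\})=1$. No $\alpha>0$ works, so the hypothesis cannot be pooled across queries.

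## 5 CONCLUSION

The pre-indexing attack objective is a maximum of modular functions with nonnegative, comparable weights. This gives monotonicity and approximate submodularity together, with the best possible constant.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REFERENCES

Anonymous. A pre-indexing adversarial attack on neural subgraph retrievers. Submission to ICLR 2027, 2026.

Andrew An Bian, Joachim M. Buhmann, Andreas Krause, and Sebastian Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. In *ICML*, 2017. arXiv:1703.02100.

Marwa El Halabi and Stefanie Jegelka. Optimal approximation for unconstrained non-submodular minimization. In *ICML*, 2020. arXiv:1905.12145.

Thorsten Joachims. Training linear SVMs in linear time. In *KDD*, 2006.

Benny Lehmann, Daniel Lehmann, and Noam Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 55(2):270–296, 2006.

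Maxim Sviridenko, Jan Vondrák, and Justin Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 42(4), 2017. arXiv:1311.4728.

## A LIMITATIONS

1. **Inherited hypotheses:** Requiring every label-preserving edit to have a nonnegative score for every query is restrictive. We do not claim that trained retrievers satisfy it.
2. **Scope:** Theorem 2 and Proposition 3 of the QUPAC paper support its nearest-neighbor pruning. They play no part in Theorem 1, and we do not revisit them.

## B RELATED WORK

**Pre-indexing attacks.** The model, the attack score and Theorem 1 are due to Anonymous (2026), the closest earlier work. So is the idea of confining all marginal gains of a graph to one interval: in our notation, its Eqs. (28) and (31) say that $\beta_0w_c(U)\le\Delta_F(c\mid S)\le w_c(U)$. Our proof differs in obtaining such an interval from an exact formula for $F$.

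**Ranking losses.** The one-slack formulation of Joachims (2006) expresses a sum of pairwise hinge losses as a maximum over sets of pairs, and regroups each sum by counting the occurrences of each item. We take both devices from that work, where they serve to speed up SVM training.

**Approximate submodularity.** Maxima of nonnegative additive functions are known as XOS valuations (Lehmann et al., 2006). Our representation is of this type, with constant offsets. The property called $\alpha$-submodularity here also goes back to Lehmann et al. (2006), and El Halabi and Jegelka (2020) study it as weak DR-submodularity. Greedy guarantees beyond submodularity appear in Bian et al. (2017) and Sviridenko et al. (2017). The latter obtain a factor $1-\kappa$ for monotone functions of total curvature $\kappa$. The factor in Corollary 2 is an instance of that known bound, and what we add is the explicit selection rule.

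## C PROOFS OF THE TECHNICAL RESULTS

### C.1 PROOF OF THEOREM 1

**Theorem 1.** *Suppose that all attack scores are nonnegative. Then **(1)** $F$ is monotone, and **(2)** if $\beta_0\in(0,1]$ and $n_{qc}(U_0)\ge\beta_0\,n_{qc}(U)$ for all $q,c$, then $F$ is $\beta_0$-submodular.*

*Proof.* By Eq. (1), a comparison $p=(q,i,j)$ has edited value $\overline m_p=m_p+A_q(i,\delta_i)+A_q(j,\delta_j)\ge m_p$. The loss $\sum_p[\overline m_p]_+$ is the largest of the sums $\sum_{p\in P}\overline m_p$ over $P\subseteq U$. This maximum is attained at $P=\{p:\overline m_p\ge0\}$, which contains $U_0$. Hence

$$
\begin{aligned}
F(S)&=\max_{\delta}\ \max_{U_0\subseteq P\subseteq U}\Big[\sum_{p\in P}m_p+\sum_{c\in S}\sum_{q\in Q}n_{qc}(P)\,A_q(c,\delta_c)\Big]\\
&=\max_{U_0\subseteq P\subseteq U}\Big[\sum_{p\in P}m_p+\sum_{c\in S}w_c(P)\Big],
\end{aligned}\tag{4}
$$

where we exchanged the maxima and then chose each $\delta_c$ separately.

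Since the scores are nonnegative, $0\le w_c(U_0)\le w_c(P)\le w_c(U)$. Adding a new element $c$ to $S$ therefore raises every bracket in the last line, and hence their maximum, by at least $w_c(U_0)\ge0$ and at most $w_c(U)$. This proves (1).

Substituting the hypothesis of (2) into Eq. (3) gives $w_c(U_0)\ge\beta_0w_c(U)$. So for any sets $S,T$ not containing $c$,

$$\Delta_F(c\mid S)\ \ge\ w_c(U_0)\ \ge\ \beta_0\,w_c(U)\ \ge\ \beta_0\,\Delta_F(c\mid T).\qquad\square$$

### C.2 PROOF OF COROLLARY 2

*Proof.* For any attack, $\mathcal L\ge\sum_{p\in U_0}\overline m_p$, while $F(\emptyset)=\sum_{p\in U_0}m_p$. This gives the first inequality in

$$\mathcal L(\widehat S,\widehat\delta)-F(\emptyset)\ \ge\ \sum_{c\in\widehat S}w_c(U_0)\ \ge\ \sum_{c\in S}w_c(U_0)\ \ge\ \beta_0\sum_{c\in S}w_c(U)\ \ge\ \beta_0\big(F(S)-F(\emptyset)\big).$$

The second holds by the choice of $\widehat S$, since the weights are nonnegative. The third is $w_c(U_0)\ge\beta_0w_c(U)$. For the last, add the elements of $S$ one at a time, and recall from Appendix C.1 that each $c$ raises $F$ by at most $w_c(U)$. $\square$
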